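# FINITE WASSERSTEIN CHARTS FOR GAUSSIAN MIXTURES: MOMENTS, VANISHING WEIGHTS, AND A SHARP VARIANCE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cumulant coordinate can resolve a Gaussian-mixture collision along a prescribed curve. We determine when finitely many coordinates can resolve the whole family. Consider mixtures of $K\ge2$ Gaussians on $\mathbb R^d$ with arbitrary weights, means in a ball of positive radius, and covariance eigenvalues in $[1,\tau]$, under the $W_2$ distance between their laws. If $\tau<2$, the moments of degree at most $4K-2$ form a global bi-Lipschitz chart. If $\tau\ge2$, no neighborhood of the standard Gaussian is covered by finitely many finite-dimensional bi-Lipschitz charts, whatever coordinates are used. For $\tau\ge2$ and $d=1$, the least distortion attainable at small resolution $\varepsilon$ with $N\ge96K$ coordinates is $(\log(1/\varepsilon))^{\Theta(K/N)}$, up to absolute factors. The obstruction comes from vanishing weights: when the weights are bounded below, the moment chart works for every $\tau$.

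## 1 INTRODUCTION

A Gaussian mixture has finitely many parameters, but they are poor coordinates for its law. The Wasserstein pullback metric degenerates when components merge and when a weight reaches zero. Anonymous (2027) repairs the first defect along special curves. For a Gauss–Hermite mixture collapsing to a Gaussian, the cumulant of order $2K$ has a nonzero transport tangent, and natural gradient contracts locally in that coordinate. The weights and relative positions are fixed there. Appendix L.4 of that paper leaves aside a resolution of the full family.

Three questions measure how far this method can go. Do finitely many cumulants resolve all collisions at once? Where they fail, can other coordinates succeed? Where none succeed, how many coordinates are needed down to a given resolution?

The first contribution is a single moment chart, valid in every dimension. It applies to any compact parameter set in which each covariance is strictly less than twice that of some positively weighted component. The second contribution shows that the factor two is a barrier for all charts. With unrestricted weights, varying means, and variance ratios up to two, the family is not doubling, even for two univariate components. The third contribution gives upper and lower bounds on the resulting dimension–distortion tradeoff on the line. A sufficiently large constant distortion at resolution $\varepsilon$ requires, and is achieved by, $\Theta(K\log\log(1/\varepsilon))$ coordinates.

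The two degeneracies thus behave differently. Collisions of positively weighted components always admit a finite chart. The birth of a wide component need not.

## 2 THE MIXTURE FAMILY AND ITS CHARTS

Let $\theta=(w_i,m_i,\Sigma_i)_{i\le K}$, with $w$ in the closed simplex and $\Sigma_i\succ0$. Write $\mu_\theta=\sum_iw_i\mathcal N(m_i,\Sigma_i)$, with density $p_\theta$. For $K\ge2$, $B>0$ and $\tau\ge1$, put

$$\mathcal M=\{\mu_\theta:\ |m_i|\le B,\ \ I\preceq\Sigma_i\preceq\tau I\}.$$

The standard Gaussian $\gamma_d$ belongs to $\mathcal M$. The moment map is

$$M(\mu)=\Big(\int x^\alpha\,d\mu\Big)_{|\alpha|\le4K-2}.$$

On bounded sets, moments and cumulants up to a fixed degree are bi-Lipschitz functions of each other.

For a signed density $f$ of mass zero, define

$$\|f\|_{-1,\mu}=\sup\Big\{\int\psi f\,dx:\ \int|\nabla\psi|^2d\mu\le1\Big\}.\tag{2.1}$$

The true pullback metric is $G_\theta(a)=\|\partial_ap_\theta\|_{-1,\mu_\theta}^2$, for directions $a$ preserving total weight. Let $L_\theta(a)$ be the same quantity with $\psi$ restricted to polynomials of degree at most $4K-2$. It is the Galerkin lower form of Anonymous (2027, Section 3).

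A *chart of distortion $D$* on a set of laws is a map $\Psi$ into some $\mathbb R^N$ such that

$$W_2(\mu,\nu)\le|\Psi(\mu)-\Psi(\nu)|\le D\,W_2(\mu,\nu).\tag{2.2}$$

No smoothness or computability is required. For the univariate quantile representation, the contraction hypothesis of Anonymous (2027, Theorem J.4) implies (2.2) with $D<2$.

Comparing volumes gives the following fact. If (2.2) holds on a set whose pairwise distances lie in $[\varepsilon,10\varepsilon]$, that set has at most

$$(21D)^N\tag{2.3}$$

elements. A metric space is *doubling* if every ball is covered by a bounded number of balls of half its radius.

## 3 ONE MOMENT CHART THROUGH EVERY COLLISION

**Theorem 3.1 (Global moment chart).** *Let $\Theta$ be a compact parameter set satisfying:*

*(D) for every $\theta\in\Theta$ and every $i$, there is $j$ with $w_j>0$ and $\Sigma_i\prec2\Sigma_j$.*

*Then there are $C,\eta<\infty$, depending on $\Theta$, such that for all $\theta,\theta'\in\Theta$,*

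$$C^{-1}|M(\mu_\theta)-M(\mu_{\theta'})|\le W_2(\mu_\theta,\mu_{\theta'})\le C|M(\mu_\theta)-M(\mu_{\theta'})|,\tag{3.1}$$

$$L_\theta\preceq G_\theta\preceq(1+\eta)L_\theta.\tag{3.2}$$

*In particular, $\ker L_\theta=\ker G_\theta$, including at rank changes.*

Condition (D) holds for $\mathcal M$ when $\tau<2$. Taking $j=i$ shows that it also holds on every compact set with positive weights. This includes the Gauss–Hermite curves and their neighborhoods in the full parameter space. The entries of $L_\theta$ are computed from mixture moments, without a Poisson solve.

*Proof mechanism.* Analyticity prevents a normalized difference of mixtures from converging weakly to zero. A bound on sign changes then prevents its first $4K-2$ moments from vanishing in the limit. Condition (D) supplies a weighted norm that controls $W_2$ and in which this argument applies. Appendices B and C give the proof. □

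## 4 VANISHING WEIGHTS: NO FINITE ATLAS AT VARIANCE RATIO TWO

Throughout, $\Lambda=\log(1/\varepsilon)$.

**Theorem 4.1 (Packing near a Gaussian).** *Let $\tau\ge2$. For all $\varepsilon\le\varepsilon_0(K,B)$, the family $\mathcal M$ contains at least $\Lambda^{K/24}$ laws that lie within $5\varepsilon$ of $\gamma_d$ and are pairwise at least $\varepsilon$ apart. The same holds for the length metric that $W_2$ induces on $\mathcal M$.*

*Proof mechanism.* Add a small multiple of $\mathcal N(B,v)$ to $\mathcal N(0,1)$. As $v\uparrow2$, the transport energy concentrates around a point of order $(2-v)^{-1}$, in a window of width of order $(2-v)^{-1/2}$. Different variances therefore give nearly orthogonal tangents. Appendix D controls the finite displacements and combines $K-1$ such perturbations. □

**Corollary 4.2 (Sharp threshold).** *For $K\ge2$, $d\ge1$ and $B>0$, the following are equivalent.*

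1. *$\tau<2$.*
2. *The moment map $M$ is bi-Lipschitz on $(\mathcal M,W_2)$.*
3. *Some neighborhood of $\gamma_d$ in $\mathcal M$ is a finite union of sets that each admit a chart.*
4. *Some neighborhood of $\gamma_d$ in $\mathcal M$ is doubling.*

*Proof.* Theorem 3.1 gives 1⇒2, and 2 implies 3 and 4. Under 3, by (2.3), or under 4, the neighborhood contains only boundedly many points with pairwise distances in $[\varepsilon,10\varepsilon]$, uniformly in $\varepsilon$. Theorem 4.1 excludes this when $\tau\ge2$. □

Beyond the threshold, moments retain an exactly determined amount of control.

**Proposition 4.3 (Hölder exponent of moments).** *Let $\tau\ge2$ and $\beta>0$. An inequality $W_2(\mu,\nu)\le C|M(\mu)-M(\nu)|^\beta$ holds on $\mathcal M$ if and only if*

$$\beta<\frac{\tau}{2\tau-2}.$$

*No finite list of moments or cumulants enlarges this range.*

The proof is in Appendix C.3.

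## 5 THE NUMBER OF COORDINATES AT FINITE RESOLUTION

Let $D_N(\varepsilon)$ be the infimum of the $D$ for which some $\Psi:\mathcal M\to\mathbb R^N$ satisfies (2.2) on all pairs with $W_2(\mu,\nu)\ge\varepsilon$.

**Theorem 5.1 (Dimension–distortion tradeoff).** *Let $d=1$ and $\tau\ge2$. There is an absolute constant $C$ such that, for all $\varepsilon\le\varepsilon_0(K,B,\tau)$ and $N\ge96K$,*

$$\frac1{21}\,\Lambda^{K/(24N)}\le D_N(\varepsilon)\le C\,\Lambda^{96K/N}.\tag{5.1}$$

*The lower bound holds for every $d\ge1$ and $N\ge1$.*

Thus $\lceil96K\log\Lambda\rceil$ coordinates give an absolute constant distortion on the line. Distortion $D$ requires at least $K\log\Lambda/(24\log(21D))$ coordinates.

*Proof mechanism.* The lower bound combines Theorem 4.1 with (2.3). For the upper bound, Appendix E shows that all normalized quantile differences at resolution $\varepsilon$ share an envelope of squared norm $O(\Lambda)$. Appendix F converts this into a covering bound and applies a random linear map to the quantile function. □

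## 6 SCOPE, COMPARISON, AND CONCLUSION

The closest positive result is the equivalence between Hellinger distance and moment differences for Gaussian *location* mixtures (Doss et al., 2023). Gassiat & van Handel (2014) bound the local entropy of location mixtures with compact parameter sets. The degree $4K-2$ comes from the sign-change theorem of Kalai et al. (2010). Noetherian arguments for finite moment identification appear in Belkin & Sinha (2010), and Lemma B.1 is a form of the analytic-ideal method of Françoise & Yomdin (1997). Theorem 3.1 turns these ideas into a Lipschitz comparison for $W_2$ with unequal covariances.

The number two is the classical threshold for finite Fisher information in a mixture weight (Chen & Li, 2009). Nearly orthogonal mixture scores go back to Hartigan (1985), where the means are unbounded. Here the parameter set is compact, the obstruction excludes every finite system of coordinates, and its size is bounded from both sides. Projecting a set of secants follows Baraniuk & Wakin (2009), and the covering argument follows Dudley (1978). Recent work on separation and minimax rates (Nguyen et al., 2026; arXiv:2612.46005; arXiv:2612.49006) concerns recovery of component parameters, whereas $W_2$ here compares the observed laws.

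The constants in Theorem 3.1 are not effective. Its chart has a possibly singular image, and no convergence theorem for an optimizer is asserted. The upper bound in (5.1) is proved only for $d=1$, and its numerical exponent does not match the lower one. Within these limits, cumulant resolution extends to all of $\mathcal M$ when $\tau<2$, and no finite system of bi-Lipschitz coordinates can replace it when $\tau\ge2$.

## A CITED INPUTS AND NOTATION

Besides textbook facts, the proofs use four results.

**(I1) Sign changes** (Kalai et al., 2010). A nontrivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2n-2$ real zeros. By perturbing the variances, any combination of $n$ such densities has at most $2n-2$ sign changes.

**(I2) Transport comparison** (Peyre, 2018). $W_2(\mu,\nu)\le2\|\mu-\nu\|_{-1,\mu}$.

**(I3) Counting traces.** The Gaussian distribution function is definable in an o-minimal expansion of the real field (Wilkie, 1999). In such a structure, a definable family of sets with $P$ real parameters has VC density at most $P$ (Aschenbrenner et al., 2016). It therefore cuts out $O(n^{P+1})$ distinct subsets of any $n$-point set.

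**(I4) Gaussian maps** (Chevet's and Dudley's inequalities; Vershynin, 2018). Let $T$ lie in the centered ball of radius $R$ of a Euclidean space, with covering numbers $\mathcal N(T,r)$. If $\Gamma$ has $N$ rows and independent $\mathcal N(0,1/N)$ entries, then, with $C$ absolute,

$$\mathbb E\sup_{t\in T}|\Gamma t|\le CR+\frac C{\sqrt N}\int_0^R\sqrt{\log\mathcal N(T,r)}\,dr.$$

Write $\varphi,\Phi$ for the density and distribution function of $\gamma=\gamma_1$, and put $\bar F=1-F$ and $\langle z\rangle=1+|z|$. Mills' bounds give $\varphi(z)\asymp\langle z\rangle\bar\Phi(z)$ on every half-line bounded below.

On the line, $q_\mu=F_\mu^{-1}\circ\Phi$ satisfies $W_2(\mu,\nu)=\|q_\mu-q_\nu\|$. In Appendices D–F, $\|\cdot\|$ is the $L^2(\gamma)$ norm. Constants may depend on the fixed family unless they are called absolute.

## B ANALYTIC FAMILIES AND MOMENT DOMINATION

**Lemma B.1 (No weakly null directions).** *Let $H$ be a real Hilbert space and $U\subset\mathbb R^n$ open. Suppose $F:U\to H$ is such that $\xi\mapsto\langle F(\xi),h\rangle$ is real analytic for every $h\in H$. If $X\subset U$ is compact, no sequence $F(\xi_j)/\|F(\xi_j)\|$ with $\xi_j\in X$ and $F(\xi_j)\ne0$ converges weakly to zero.*

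*Proof.* Fix $\xi_0\in X$. The ring of analytic germs at $\xi_0$ is Noetherian. Hence the ideal generated by all the germs $\langle F,h\rangle$ is generated by those of finitely many $h_1,\dots,h_r$. Every $h\in H$ then belongs to one of the sets

$$E_j=\Big\{h:\ |\langle F(\xi),h\rangle|\le j\max_l|\langle F(\xi),h_l\rangle|\ \text{ for all }\xi\in U\text{ with }|\xi-\xi_0|<1/j\Big\}.$$

These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around zero. Taking the supremum over that ball gives

$$\|F(\xi)\|\le C\max_l|\langle F(\xi),h_l\rangle|\quad\text{near }\xi_0.$$

Finitely many such neighborhoods cover $X$, which proves the claim. □

Let $\rho$ be a finite positive sum of centered nondegenerate Gaussian densities. Call a component $\zeta=(m,\Sigma)$, with density $\varphi_\zeta$, *$\rho$-admissible* if

$$\int\varphi_\zeta^2\,e^{\delta|x|^2}\rho^{-1}\,dx<\infty\quad\text{for some }\delta>0.$$

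For complex $\zeta'$ sufficiently near $\zeta$, we have $|\varphi_{\zeta'}|\le C\varphi_\zeta e^{\delta|x|^2/4}$. Admissibility is therefore an open condition. By Cauchy–Schwarz and dominated convergence, $\zeta\mapsto\int\psi\varphi_\zeta$ is analytic on the admissible set for every $\psi\in L^2(\rho)$.

**Proposition B.2 (Moment domination).** *Let $\Xi$ be a compact set of $\rho$-admissible components. Every signed combination $f$ of at most $2K$ densities from $\Xi$ satisfies*

$$\int\frac{f^2}{\rho}\le C\sum_{|\alpha|\le4K-2}\Big(\int x^\alpha f\Big)^2.$$

*Proof.* Otherwise there are such $f_n$, of unit norm in $H=L^2(1/\rho)$, whose moments through degree $4K-2$ tend to zero. Apply Lemma B.1 to

$$F(c,\zeta)=\sum_{i\le2K}c_i\varphi_{\zeta_i},\qquad(c,\zeta)\in S^{2K-1}\times\Xi^{2K}.$$

A subsequence of $f_n$ converges weakly to some $f\ne0$. Polynomials belong to $L^2(\rho)$, so $f$ is integrable and its moments through degree $4K-2$ vanish.

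Fix a unit vector $u$, and let $f_n^u,f^u$ be the pushforward densities under $x\mapsto u\cdot x$. By (I1), there are polynomials $P_n$ of degree at most $4K-2$, with unit coefficient norm, such that $P_nf_n^u\ge0$. Along a subsequence, $P_n\to P\ne0$.

For bounded measurable $\chi\ge0$, the functions $(\chi P_n)(u\cdot x)$ converge in $L^2(\rho)$. Hence $\int\chi Pf^u\ge0$, and $Pf^u\ge0$ almost everywhere. Its integral is zero, so $f^u=0$. This holds for every $u$, so the Fourier transform of $f$ vanishes. That is a contradiction. □

## C PROOFS FOR THE MOMENT CHART

### C.1 A transport bound

Mixtures with components in a fixed compact set have a uniform Poincaré constant $C_{\rm P}$; compare Chafaï & Malrieu (2010). To verify this, choose a Gaussian $\nu_0$ narrow enough that $\nu_0\le C\nu$ for every component $\nu$. Then $|\nu_0(\psi)-\nu(\psi)|^2\le C\operatorname{Var}_\nu\psi$, so

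$$\int(\psi-\nu_0(\psi))^2d\nu\le(1+C)\operatorname{Var}_\nu\psi\le C'\int|\nabla\psi|^2d\nu.$$

Averaging over the components proves the assertion.

It follows that $\|f\|_{-1,\mu}^2\le C_{\rm P}\int f^2/p_\mu$ for $f$ of mass zero. Applying (I2) from the midpoint $(\mu+\nu)/2$ to each endpoint gives

$$W_2^2(\mu,\nu)\le C\int\frac{(p_\mu-p_\nu)^2}{p_\mu+p_\nu}.\tag{C.1}$$

### C.2 Proof of Theorem 3.1

For any coupling $(X,Y)$ of two laws in the family, the mean value theorem and the uniform moment bounds give $|\mathbb E(X^\alpha-Y^\alpha)|\le C\|X-Y\|_{L^2}$. This proves the first inequality in (3.1).

Fix $(\theta,\theta')\in\Theta^2$. Let $\mathcal J$ list the covariances of the positively weighted components of either parameter. For $r<1$, put

$$\rho(x)=\sum_{\Sigma\in\mathcal J}\exp\big(-x^\top\Sigma^{-1}x/(2r)\big).$$

By (D), we can choose $r$ so close to one that each of the $2K$ components satisfies $\Sigma_i^{-1}\succ\Sigma^{-1}/(2r)$ for some $\Sigma\in\mathcal J$. All these components are then $\rho$-admissible. So is a compact neighborhood $\Xi$ of them.

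On a small neighborhood of $(\theta,\theta')$, the positive weights remain bounded below. Since $r<1$, the sum of the two mixture densities is at least $c\rho$ there. Equation (C.1) and Proposition B.2 give the second inequality in (3.1) on that neighborhood. A finite cover of $\Theta^2$ makes the constant uniform.

For (3.2), make the same construction with $\theta'=\theta$, so that $p\ge c\rho$ at nearby parameters. At such a parameter, $b=\partial_ap$ is the pointwise limit of difference quotients. These are signed combinations of $2K$ densities from $\Xi$, and their moments converge. Fatou's lemma extends Proposition B.2 to $b$. Since $\int b=0$,

$$G(a)\le C_{\rm P}\int\frac{b^2}{p}\le C\sum_{1\le|\alpha|\le4K-2}\Big(\int x^\alpha b\Big)^2\le C'L(a).$$

The last step tests the definition of $L$ with $\psi=x^\alpha$, whose Dirichlet energy is uniformly bounded. The inequality $L\preceq G$ is immediate from (2.1). Compactness again makes the constant uniform. □

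### C.3 Proof of Proposition 4.3

*Sufficiency.* Fix $0<t<1/(\tau-1)$, so that $t<1$ and $t<(1+t)/\tau$. Choose $r<1$ and $s>\tau$ with $t/r<(1+t)/s$. Every density in $\mathcal M$ is at least $ce^{-|x|^2/(2r)}$, and every component is admissible for $\rho=e^{-|x|^2/s}$.

Put $f=p_\mu-p_\nu$. Using $|f|\le p_\mu+p_\nu$ in (C.1), and then Hölder's inequality, gives

$$W_2^2(\mu,\nu)\le C\int|f|^{1+t}e^{t|x|^2/(2r)}\le C'\Big(\int\frac{f^2}\rho\Big)^{(1+t)/2}.$$

Proposition B.2 yields the exponent $\beta=(1+t)/2$. This approaches $\tau/(2\tau-2)$, and smaller exponents follow from boundedness.

*Necessity.* Tensoring with $\gamma_{d-1}$ preserves distances, so take $d=1$. For large $x$, define

$$w=\frac{2\bar\Phi(x)}{\bar\Phi((x-B/2)/\sqrt\tau)},\qquad\mu=(1-w)\gamma+w\mathcal N(B,\tau).$$

Then $\mu$ has mass at least $2\bar\Phi(x)$ beyond $x+B/2$, while $\gamma$ has mass $\bar\Phi(x)$ beyond $x$. Hence $W_2^2(\mu,\gamma)\ge B^2\bar\Phi(x)/4$. Mills' bounds give

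$$w^{\tau/(\tau-1)}\asymp\exp\Big(-\frac{x^2}2-\frac{Bx}{2(\tau-1)}\Big)=o(\bar\Phi(x)).$$

Thus $W_2(\mu,\gamma)/w^{\tau/(2\tau-2)}\to\infty$. Any fixed finite list of moments or cumulants changes by only $O(w)$. □

## D PROOF OF THE PACKING THEOREM

As before, it suffices to take $d=1$. Put $Z=\sqrt\Lambda$. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in the choices below.

### D.1 Localized tangents

For $\xi\in[Z/3,2Z/3]$, define

$$t_\xi=\frac{B}{2(\xi-B)},\qquad\frac1{v_\xi}=\frac12+t_\xi.$$

For large $Z$, we have $v_\xi\in[3/2,2)$ and $t_\xi\asymp1/Z$. Let $F_\xi$ be the distribution function of $\mathcal N(B,v_\xi)$, and set $u_\xi=(\Phi-F_\xi)/\varphi$. Since $B/v_\xi=t_\xi\xi$,

$$\frac{x^2}2-\frac{(x-B)^2}{v_\xi}=t_\xi\xi^2-t_\xi(x-\xi)^2-\frac{B^2}{v_\xi}.$$

There is $x_0=x_0(B)\ge1$ such that $\bar F_\xi\ge2\bar\Phi$ on $[x_0,\infty)$. Mills' bounds therefore give

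$$u_\xi(x)^2\varphi(x)\asymp x^{-2}\exp\big(t_\xi\xi^2-t_\xi(x-\xi)^2\big),\qquad x\ge x_0.\tag{D.1}$$

For $x\le0$, we have $F_\xi(x)^2/\varphi(x)\le Ce^{Bx}$. Consequently $\int_{-\infty}^{x_0}u_\xi^2\varphi\le C$.

Integrating (D.1) over $[\xi,\xi+1]$ gives

$$\|u_\xi\|^2\ge cZ^{-2}e^{t_\xi\xi^2},\qquad t_\xi\xi^2\ge cZ.$$

Outside the window $I_\xi=\{x:|x-\xi|<Z^{3/5}/2\}$, the integral of $u_\xi^2\varphi$ is at most $C+Ce^{t_\xi\xi^2-cZ^{1/5}}$. Hence $\|u_\xi\|\to\infty$, and $e_\xi=u_\xi/\|u_\xi\|$ satisfies

$$\|e_\xi\mathbf 1_{\mathbb R\setminus I_\xi}\|=o(1).\tag{D.2}$$

### D.2 A code of mixtures

Choose centers spaced by $Z^{3/5}$. There are at least $\Lambda^{1/5}/3$ of them, and their windows are disjoint subsets of $[-Z,Z]$. Put $k=K-1$. For small $\varepsilon$, we can form $k$ disjoint groups of $Q=\lceil4\Lambda^{1/6}\rceil$ centers.

A word $\omega=(\xi_1,\dots,\xi_k)$ selects one center from each group. At most $2^kQ^{k/2}$ words differ from a given word in fewer than $k/2$ places. Greedy selection thus gives at least

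$$(\sqrt Q/2)^k\ge\Lambda^{k/12}\ge\Lambda^{K/24}$$

words, any two of which differ in at least $k/2$ places. For each of them, define

$$w_i=\frac{2\varepsilon}{\sqrt k\,\|u_{\xi_i}\|},\qquad\mu_\omega=\Big(1-\sum_iw_i\Big)\gamma+\sum_iw_i\mathcal N(B,v_{\xi_i}).$$

For small $\varepsilon$, $\sum_iw_i\le\varepsilon$ and $\mu_\omega\in\mathcal M$. Write $F_\omega,p_\omega,q_\omega$ for its distribution function, density and quantile map. Then

$$U_\omega:=\frac{\Phi-F_\omega}{\varphi}=\frac{2\varepsilon}{\sqrt k}\sum_ie_{\xi_i}.$$

By (D.2), distinct selected words satisfy

$$\|U_\omega\|=(2+o(1))\varepsilon,\qquad\|(U_\omega-U_{\omega'})\mathbf 1_{[-Z,Z]}\|\ge(2-o(1))\varepsilon.\tag{D.3}$$

### D.3 From tangents to distances

Integration by parts gives $\|\mu_\omega-\gamma\|_{-1,\gamma}\le\|U_\omega\|$. By (I2), $W_2(\gamma,\mu_\omega)\le5\varepsilon$.

The path $(1-s)\gamma+s\mu_\omega$ stays in $\mathcal M$ and has density at least $(1-s)\varphi$. Its transport speed is therefore at most $\|U_\omega\|/\sqrt{1-s}$. Its length is also at most $5\varepsilon$.

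On $[-Z-1,Z+1]$, we have $\varphi\ge\varepsilon^{2/3}$ for small $\varepsilon$. Since $|p_\omega-\varphi|\le\varepsilon$ and $|F_\omega-\Phi|\le\varepsilon$, it follows that $p_\omega=(1+o(1))\varphi$ and $|U_\omega|\le\varepsilon^{1/3}$ there. Because $Z\varepsilon^{1/3}\to0$,

$$F_\omega(z+h)-F_\omega(z)=(1+o(1))h\varphi(z)\qquad\text{for }|z|\le Z,\ |h|\le2\varepsilon^{1/3}.$$

The quantile equation reads $F_\omega(q_\omega(z))-F_\omega(z)=U_\omega(z)\varphi(z)$. Monotonicity of $F_\omega$ now gives

$$q_\omega(z)-z=(1+o(1))U_\omega(z),\qquad|z|\le Z.$$

Together with (D.3), this proves $W_2(\mu_\omega,\mu_{\omega'})\ge(2-o(1))\varepsilon\ge\varepsilon$. The length metric dominates $W_2$, so the same separation holds for it. □

## E A POINTWISE BOUND FOR QUANTILE DIFFERENCES

Throughout this appendix, $d=1$.

**Lemma E.1 (Uniform slopes).** *Uniformly over $\mu\in\mathcal M$, we have $\langle q_\mu(z)\rangle\asymp\langle z\rangle$ and $C_0^{-1}\le q_\mu'\le C_0$.*

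*Proof.* The mixture quantile lies between the smallest and largest component quantiles $m_i+\sqrt{\Sigma_i}\,z$. This gives the first claim. It also shows that $q_\mu(z)\ge0$ implies $z\ge-B$.

Applying Mills' bounds to each component and summing gives $p_\mu(x)\asymp\langle x\rangle\bar F_\mu(x)$ for $x\ge0$. Hence

$$p_\mu(q_\mu(z))\asymp\langle z\rangle\bar\Phi(z)\asymp\varphi(z)\qquad\text{when }q_\mu(z)\ge0.$$

Reflection handles the other case. Finally, $q_\mu'=\varphi/(p_\mu\circ q_\mu)$. □

**Lemma E.2 (Local norm comparison).** *Fix $A<\infty$. Every function*

$$g(s)=c_0+\sum_{i=1}^{2K}c_i\int_0^se^{a_it+b_it^2}dt,\qquad|a_i|,|b_i|\le A,$$

*satisfies $\sup_{[-1,1]}|g|\le C(A,K)\int_{-1}^1|g|$.*

*Proof.* The family is analytic with values in $H^1(-1,1)$. By homogeneity, restrict $c$ to the unit sphere. A sequence with unit $H^1$ norm and $L^1$ norm tending to zero would be weakly null, which Lemma B.1 excludes. Thus $\|g\|_{H^1}\le C\|g\|_{L^1}$. The embedding $H^1\subset L^\infty$ completes the proof. □

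**Proposition E.3 (Quantile envelope).** *For $\mu,\nu\in\mathcal M$ and $z\in\mathbb R$,*

$$|q_\mu(z)-q_\nu(z)|^2\varphi(z)\le C\langle z\rangle W_2^2(\mu,\nu).$$

*Proof.* Fix $z_0$, and put $\Delta=q_\mu-q_\nu$, $\delta=|\Delta(z_0)|$ and $\ell=1/\langle z_0\rangle$. On $J=[z_0-2C_0\ell,z_0+2C_0\ell]$, we have $\varphi\asymp\varphi(z_0)$.

Suppose first that $\delta\ge\ell$. By Lemma E.1, $|\Delta|\ge\delta/2$ within distance $\ell/(4C_0)$ of $z_0$. Hence $\|\Delta\|^2\ge c\ell\delta^2\varphi(z_0)$, as required.

Now suppose $\delta<\ell$. Put $x_0=q_\mu(z_0)$, $x_1=q_\nu(z_0)$ and $I=[x_0-\ell,x_0+\ell]$. Then $x_1\in I$. Both $q_\mu^{-1}(I)$ and $q_\nu^{-1}(I)$ lie in $J$, and $p_\mu\asymp\varphi(z_0)$ on $I$. For $g=F_\mu-F_\nu$, it follows that

$$|g(x_1)|=|F_\mu(x_1)-F_\mu(x_0)|\ge c\delta\varphi(z_0).$$

Under the substitution $x=x_0+\ell s$, each component density becomes a multiple of $e^{as+bs^2}$. The coefficients $a,b$ are uniformly bounded because $\ell\langle x_0\rangle\le C$. Lemma E.2 gives

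$$\int_I|g|\ge c\ell\delta\varphi(z_0).$$

On the other hand, $|g(x)|$ is the Gaussian measure of the set of $z$ for which $x$ lies between $q_\mu(z)$ and $q_\nu(z)$. For $x\in I$, all such $z$ belong to $J$. Fubini and Cauchy–Schwarz yield

$$\int_I|g|\le\int_J|\Delta|\,d\gamma\le C\sqrt{\ell\varphi(z_0)}\,\|\Delta\|.$$

Combining the two bounds proves the claim. □

## F PROOF OF THE DIMENSION–DISTORTION TRADEOFF

The lower bound was obtained in Section 5. For the upper bound, let $d=1$ and define

$$S=\Big\{\frac{q_\mu-q_\nu}{W_2(\mu,\nu)}:\ \mu,\nu\in\mathcal M,\ W_2(\mu,\nu)\ge\varepsilon\Big\}\subset L^2(\gamma).$$

### F.1 Covering the secants

By Lemma E.1 and Proposition E.3, every $s\in S$ satisfies $|s|\le E$, where

$$E(z)^2=C\min\{\langle z\rangle/\varphi(z),\ \langle z\rangle^2/\varepsilon^2\}.$$

Use the first bound on $|z|\le3\sqrt\Lambda$ and the second outside. This gives $\|E\|^2\le C\Lambda$.

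The subgraphs

$$\{(z,t):\ t<c\,(q_{\mu_\theta}(z)-q_{\mu_{\theta'}}(z))\}$$

form a definable family as in (I3), with $2(3K-1)+1=6K-1$ parameters. Thus the subgraphs of $S$ have at most $C_Kn^{6K}$ traces on $n$ points.

Draw $z$ from the probability measure $E^2\gamma/\|E\|^2$, and then draw $t$ uniformly from $[-E(z),E(z)]$. If $\|s-s'\|>\delta$, the point $(z,t)$ separates their subgraphs with probability

$$\frac{\int|s-s'|E\,d\gamma}{2\|E\|^2}\ge\frac{\delta^2}{4\|E\|^2}=:\pi.$$

Suppose $R\ge2$ elements of $S$ are pairwise more than $\delta$ apart, where $0<\delta\le1$. A union bound shows that some set of $\lceil2\log R/\pi\rceil$ points separates every pair. Therefore

$$R\le C_K(4\log R/\pi)^{6K}.$$

Since $(\log R)^{6K}\le C_K'\sqrt R$, we obtain $R\le C_K''\pi^{-12K}$. For small $\varepsilon$, the bound $\|E\|\le C\sqrt\Lambda$ then gives

$$\mathcal N(S,\delta)\le(\Lambda/\delta)^{24K},\qquad0<\delta\le1.\tag{F.1}$$

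### F.2 The chart

The set $\{q_\mu:\mu\in\mathcal M\}$ is compact in $L^2(\gamma)$. Let $P$ be the orthogonal projection onto the span of a finite $\varepsilon/4$-net of it. Every $s\in PS$ then satisfies $1/2\le\|s\|\le1$, and $PS$ also obeys (F.1).

Let $\Gamma$ be a Gaussian map as in (I4), from the range of $P$ to $\mathbb R^N$. Put $\lambda=24K/N\le1/4$. For $\delta\in(0,1]$, to be chosen below, put $y=(\Lambda/\delta)^\lambda\ge1$. Define

$$T=\{s-s':\ s,s'\in PS,\ \|s-s'\|\le\delta\}.$$

By (F.1), $\mathcal N(T,r)\le(4\Lambda/r)^{48K}$ for $r\le1$. Applying (I4), and using $1+\sqrt{\log y}\le2y$, gives an absolute $C_1\ge1$ such that

$$\mathbb E\sup_{s\in PS}|\Gamma s|\le C_1y,\qquad\mathbb E\sup_{t\in T}|\Gamma t|\le C_1\delta y.$$

Choose a $\delta$-net of $PS$ with at most $y^N$ points. The lower-tail bound for a chi-square variable gives $\Pr(|\Gamma s|\le r)\le(4r)^N$ whenever $\|s\|\ge1/2$. With probability at least $1-4^{-N}$, every net point therefore has $|\Gamma s|>1/(16y)$.

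By Markov's inequality, each of the two suprema exceeds four times its displayed bound with probability at most $1/4$. Some realization consequently satisfies

$$\frac1{16y}-4C_1\delta y\le|\Gamma s|\le4C_1y\qquad\text{for all }s\in PS.$$

Set $c_0=1/(128C_1)$ and $\delta=c_0^2\Lambda^{-4\lambda}$. Since $\lambda\le1/4$,

$$\delta y^2=\delta^{1-2\lambda}\Lambda^{2\lambda}\le\delta^{1/2}\Lambda^{2\lambda}=c_0,\qquad y\le c_0^{-1/2}\Lambda^{2\lambda}.$$

The lower bound on $|\Gamma s|$ is thus at least $1/(32y)$. The map

$$\Psi(\mu)=32y\,\Gamma Pq_\mu$$

satisfies (2.2) for all pairs at distance at least $\varepsilon$, with

$$D\le128C_1y^2\le c_0^{-2}\Lambda^{96K/N}.$$

This proves Theorem 5.1. □
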